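# On two-parameter objectives over valuated matroids: a superpolynomial lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Hassin and Tamir, and of Chang and Hsu, maximize a convex function of two additive parameters over a matroid by listing polynomially many candidate solutions. For a valuated matroid, the number of candidates is known to be quadratic when there is one parameter. We show that with two parameters it can be $q^{\Omega(\log q/\log\log q)}$, where $q$ is the number of elements. This happens already for the assignment problem with parameters attached only to the jobs. Furthermore, assuming the Exponential Time Hypothesis, the value of an assignment plus the sum of the squares of the two parameters cannot be maximized in polynomial time. The same conditional bound holds for minimizing a cost-reliability ratio with two costs over assignments.

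*Keywords:* Combinatorial algorithms; Complexity; Valuated matroids; Parametric optimization; Gross substitutes

## 1. Introduction and notation

The minimal cost-reliability ratio spanning tree problem was introduced by Chandrasekaran et al. [3] and solved in polynomial time by Chandrasekaran and Tamir [4]. Hassin and Tamir [9] treated it as one of a class of two-parameter objectives over matroids. They divided a plane into polynomially many cells, each contributing at most one candidate solution. Chang and Hsu [5] accelerated the method by moving between adjacent cells.

In these problems, reliability belongs to the individual elements. Suppose instead that it depends on how the chosen elements are used, for example on which worker performs each chosen job. The logarithm of the best reliability is then a *valuated matroid* in the sense of Dress and Wenzel [6]. Greedy optimization and the single-swap optimality test remain valid, and every line in the parameter plane meets only quadratically many cells. One might therefore expect polynomially many cells in all. In this paper, we show that this is false.

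Let $E$ be a set of $q$ elements. A valuated matroid consists of a matroid on $E$ and a real function $\omega$ on its bases with the following property. For all bases $T,T'$ and every $e\in T\setminus T'$, some $e'\in T'\setminus T$ satisfies
$$\omega(T)+\omega(T')\le \omega(T-e+e')+\omega(T'+e-e'),$$
where $\omega=-\infty$ on sets that are not bases. Each $j\in E$ carries a pair of numbers $(a_j,b_j)$. We write $A(T)=\sum_{j\in T}a_j$ and $B(T)=\sum_{j\in T}b_j$. Given a convex function $g$ on $\mathbb R^2$, the problem is to maximize
$$\omega(T)+g(A(T),B(T)).$$
The case $\omega=0$ is the problem of [9].

For $\lambda\in\mathbb R^2$, let
$$f(\lambda)=\max_T\{\omega(T)+\lambda_1A(T)+\lambda_2B(T)\}.$$
A *piece* of $f$ is an affine function that equals $f$ on a nonempty open set. Choose one base for each piece, and call these bases the *candidate solutions*. For every convex $g$, some candidate is optimal. Indeed, if $\lambda$ is a subgradient of $g$ at an optimal point $(A(T),B(T))$, then every base attaining $f(\lambda)$ is also optimal.

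All our examples are *assignment instances*. Such an instance is a bipartite graph between $p$ workers and a set $E$ of $q$ jobs, with a value $c_{ij}$ on each edge. An assignment gives every worker a different job. The bases are the sets of jobs used by assignments, and $\omega(T)$ is the largest value of an assignment using $T$. This is a valuated matroid [15]. The numbers $a_j,b_j$ depend only on the job.

We prove that an assignment instance can have $q^{\Omega(\log q/\log\log q)}$ candidate solutions (Theorem 3). We then consider $g(A,B)=A^2+B^2$, one of the objectives treated in [5, 9]. Under the Exponential Time Hypothesis (ETH), this problem cannot be solved in time $S^{o(\log S/\log\log S)}$, where $S$ is the input length (Theorem 4). We use ETH [11] only through its consequence that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$.

Throughout, $s_+=\max(s,0)$, and $|\cdot|$ is the Euclidean norm.

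## 2. Previous work

We first recall the two known polynomial bounds. If $\omega$ is additive, an optimal base for $\lambda$ is determined by the order of the element weights. This order changes only on $O(q^2)$ lines. The following is a case of the results of Onn [16], which extend [9] to any fixed number of parameters.

**Theorem 1.** *If $\omega$ is additive, then $f$ has $O(q^4)$ pieces.*

Onn and Rothblum [17] extended this to families with few edge directions; see also [8]. Their argument does not cover a general $\omega$, because the same two elements may be swapped on many different parallel lines.

The second bound is due to Dütting et al. [7], who state it for gross substitutes valuations; see also [1].

**Theorem 2.** *For every valuated matroid, the restriction of $f$ to a line has $O(q^2)$ pieces.*

The reason is that every swap along the line brings in an element of larger slope. To our knowledge, only polynomial lower bounds were known for two parameters.

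If a parameter may enter the *edge* values, one parameter already gives superpolynomially many pieces. This follows from the shortest path examples of Carstensen [2] and of Mulmuley and Shah [14]. By Theorem 2, those examples cannot be reproduced along a line in our setting. We borrow from them the general plan of making one instance reappear at many parameter values. We place the copies at widely separated scales, in the manner of Horton [10], and use the classical description of network problems by potentials [13]. The rest of this section collects the standard facts that we need.

A *network* $N$ has a parameter $\lambda\in\mathbb R^d$ and a finite set of nodes. Each node $v$ has a variable *height* $\pi_v$. The *energy* $H_N(\lambda,\pi)$ is a sum of terms of three kinds, all with integer coefficients:

- a *load* $k\pi_v$;
- a *link* $(\pi_v-\pi_u-c)_+$;
- an *anchor* $(w(\lambda)-\pi_v)_+$ or $|w(\lambda)-\pi_v|$, where $w(\lambda)=\gamma\cdot\lambda+c$.

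Only anchors involve $\lambda$. We call $\gamma$ the *slope* of the anchor. Put
$$F_N(\lambda)=\min_\pi H_N(\lambda,\pi).$$
We consider only networks for which this is finite. The *size* of $N$ is its number of nodes and terms, and $\beta(N)$ is the sum of $|c|$ over all links and anchors.

The function $F_N$ is Lipschitz, with constant at most the sum of $\|\gamma\|_1$ over the anchors. A maximum of affine functions is represented by a single node, since
$$\max_k h_k(\lambda)=\min_{\pi\in\mathbb R}\Big\{\pi+\sum_k(h_k(\lambda)-\pi)_+\Big\}.\tag{1}$$
We also use the following fact, obtained by comparison with $\mu=0$:
$$\text{if $h$ is $Z$-Lipschitz, every maximizer of $h(\mu)-|\mu|^2$ has $|\mu|\le Z$.}\tag{2}$$

**Lemma 1.** *For every $\lambda$, the energy has a minimizer in which all heights satisfy $|\pi_v|\le\beta(N)+\max_\gamma|\gamma\cdot\lambda|$, where $\gamma$ ranges over the anchor slopes.*

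**Proof.** Take any minimizer. Call a link or anchor *tight* if the expression inside it is zero. Call a component of the graph of tight links *free* if it has no tight anchor and no node of height zero.

Moving a free component rigidly changes the energy linearly until another term becomes tight. By minimality, it does not change the energy at all. Move the component so that one of its nodes approaches height zero, and stop when a node reaches zero or another term becomes tight. The number of free components decreases.

When no free component remains, every node is joined by a path of tight links to a node of height $0$ or $w(\lambda)$, for some anchor $w$. The bound follows. ∎

**Lemma 2.** *From a network $N$ of size $s$ with $d=2$, one can compute in polynomial time an assignment instance with integer data and at most $2s+1$ jobs such that $f(\lambda)-|\lambda|^2$ and $F_N(\lambda)-|\lambda|^2$ have the same maximum and the same maximizers.*

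**Proof.** Use the identities $|y|=y_++y_+-y$ and
$$(\pi_v-\pi_u-c)_+=\pi_v+\max(-c-\pi_u,-\pi_v).$$
The energy becomes
$$\ell(\lambda)+\sum_v m_v\pi_v+\sum_{j\in E_1}(w_j(\lambda)-\pi_{v_j})_++\sum_{j\in E_2}\max(-c_j-\pi_{u_j},-\pi_{v_j}),$$
with $\ell$ affine and all $m_v$ integral.

Apart from $\ell$, this is the Lagrangian dual function of a transportation problem. There are $m_v$ workers of type $v$, all of whom must be used. A job $j\in E_1$ may be done by type $v_j$, with value $w_j(\lambda)$. A job $j\in E_2$ must be done, either by type $u_j$ with value $-c_j$ or by type $v_j$ with value $0$.

The dual is bounded, so this problem is feasible. In particular, $m_v\ge0$ and there are no more workers than jobs. Add one worker with a private job of value $\ell(\lambda)$. The coefficients of $\lambda$ define $(a_j,b_j)$, and the constant terms define the edge values. By duality and integrality, $F_N(\lambda)$ is the best value of an assignment covering $E_2$.

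It remains to remove the covering requirement. Let $Z=\sum_j(|a_j|+|b_j|)$, and choose an integer $M>2(Z^2+\sum|c_{ij}|)$. Add $M$ to every edge at a job of $E_2$, and subtract $M|E_2|$ from the private edge. For $|\lambda|\le Z$, every optimal assignment now covers $E_2$, so $f(\lambda)=F_N(\lambda)$. Both functions are $Z$-Lipschitz, and (2) completes the proof. ∎

## 3. Our construction

We make $2^L$ translated copies of $F_N$ while multiplying the number of anchors by only $4L+1$ and adding $O(2^L)$ more. The copies are indexed by integers $0\le x<2^L$, with binary digits $x_0,\dots,x_{L-1}$.

In front of each anchor we insert a path whose segments are open or closed according to the digits of $x$. The total length of the path cancels the translation. Each segment is operated by two new anchors, which read one digit from $\lambda_2$.

To read a digit, these anchors need the higher digits to be subtracted. Doing this with further paths would multiply the number of anchors for every digit. Instead, we use links to read the higher digits from $\lambda_1$. Their effects cancel between neighboring paths, so additional anchors are needed only at the two ends.

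The *length* of an ordered pair of nodes $(u,v)$ is $\pi_v-\pi_u$. We call $u$ its tail and $v$ its head.

**Construction 1**

The input consists of a network $N$ with $d\ge2$, an integer $L\ge1$, vectors $\eta_0,\dots,\eta_{L-1}\in\{0,1\}^{d-2}$, and an integer $R\ge\max(1,\beta(N))$. Number the anchors $e=1,\dots,n$, where $n\ge1$. Anchor $e$ has slope $\gamma_e$ and node $v(e)$. Coordinates beyond the first two will be used only for bookkeeping in Theorem 4.

*Step 1.* Set
$$P=\max\{n+1,\max_e\|\gamma_e\|_1\},\qquad Q=2^{L+7}P,\qquad X_i=4RQ^i\quad(0\le i\le L).$$
For $0\le i<L$, set
$$z_i=(X_i,\;4R\,2^i,\;-\eta_i),\qquad G_i=25PQ^i,\qquad D_i=2^{i+3}RG_i,\qquad J_i=2^{L-1-i}.$$
Let $z(x)=\sum_i x_iz_i$. Its second coordinate is $4Rx$. For $0\le t<J_i$, let $U_i(t)$ be the first coordinate of $z(2^{i+1}t)$. Since $Q\ge2$, we have $U_i(t+1)-U_i(t)\ge X_{i+1}$.

*Step 2.* For each $e$, attach to $v(e)$ a new path of $2L$ *segments*, and move anchor $e$ to its far end. In order from $v(e)$, the segments have *levels*
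$$L-1,\dots,1,0,\;0,1,\dots,L-1.$$
The first segment of level $i$ has *rise* $eX_i$, and the second has rise $\gamma_e\cdot z_i-eX_i$.

For each segment, let $\delta$ be the absolute value of its rise. Name its ends $(u^-,u^+)$, in path order if the rise is nonnegative and in reverse order otherwise. Add the energy
$$\chi(s)=2(-s)_++2(s-\delta)_+,$$
where $s$ is the length of $(u^-,u^+)$.

*Step 3.* For each segment of level $i$ on path $e$, add two nodes $r^+,r^-$ with anchors $|w^\pm(\lambda)-\pi_{r^\pm}|$, where
$$w^\pm(\lambda)=e\lambda_1\pm G_i(\lambda_2-4R\,2^i+2R).$$
Call $(u^+,r^+)$ and $(r^-,u^-)$ the *arms* of the segment. For each arm, of length $s$, add the energy
$$\varphi_i(s)=-s+2\sum_{t=0}^{J_i-1}(s-tD_i)_+.$$

*Step 4.* Add a node $\bot$ with $2^{L+3}$ anchors $|\pi_\bot|$. Add a node $\top$ with $2^{L+3}$ anchors $|(n+1)\lambda_1-\pi_\top|$.

*Step 5.* For each level $i$, form four *chains*, one for each choice of the first or second segment of that level and of a sign. Such a choice selects one arm on every path. Add *connectors* from $\bot$ to the tail of arm $1$, from the head of arm $e$ to the tail of arm $e+1$, and from the head of arm $n$ to $\top$. For each connector, of length $s$, add the energy
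$$\psi_i(s)=2\sum_{t=1}^{J_i-1}\big(s-U_i(t)+X_{i+1}/2\big)_+.$$

The energies $\chi,\varphi_i,\psi_i$ are sums of links and loads. Hence the result is a network, which we denote by $N'$.

**Lemma 3.** *For each $x$ there is an affine function $\ell_x$ of $(\lambda_1,\lambda_2)$, with integer coefficients, such that*
$$F_{N'}(\lambda)=F_N(\lambda-z(x))+\ell_x(\lambda)\qquad\text{whenever }\|\lambda-z(x)\|_\infty\le R.$$
*Neither the anchor slopes of $N'$ nor the gradient of $\ell_x$ depends on $R$.*

**Proof.** Fix $x$. At level $i$, write
$$t=\lfloor x/2^{i+1}\rfloor,\qquad U=U_i(t)=\sum_{j>i}x_jX_j,\qquad \sigma=2x_i-1.$$
Below, "const" denotes an integer independent of $\lambda$ and $\pi$. We first bound the energy from below, and then exhibit heights attaining the bound.

*The lower bound.* At $tD_i$, the convex function $\varphi_i$ has left slope $2t-1$ and right slope $2t+1$. Hence
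$$\varphi_i(s)\ge2ts+|s-tD_i|+\text{const},\tag{3}$$
with equality at $s=tD_i$. The convex function $\psi_i$ has slope $2t$ on the interval $|s-U|<X_{i+1}/2$. Hence
$$\psi_i(s)\ge2ts+\text{const},\tag{4}$$
with equality on that interval. Dropping one of the two terms of $\chi$ gives
$$\chi(s)\ge\sigma s+|s-x_i\delta|-x_i\delta,\tag{5}$$
with equality at $s=x_i\delta$.

Suppose a segment has length $s$ and its arms have lengths $s^+,s^-$. Then $\pi_{r^+}-\pi_{r^-}=s^-+s+s^+$, so
$$|w^+-\pi_{r^+}|+|w^--\pi_{r^-}|\ge\sigma(w^+-w^-)-\sigma(s^-+s+s^+).\tag{6}$$
Equality holds if $w^+-\pi_{r^+}$ has sign $\sigma$ and $w^--\pi_{r^-}$ has sign $-\sigma$.

Add (3)–(6) over the whole network. The terms $\sigma s$ in (5) and (6) cancel. For each arm we have
$$|s^\pm-tD_i|-\sigma s^\pm\ge-\sigma tD_i,$$
with equality at $s^\pm=tD_i$.

The terms $2ts$ telescope along each chain. Their total is $\tau(\pi_\top-\pi_\bot)$, where
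$$\tau=8\sum_i\lfloor x/2^{i+1}\rfloor<2^{L+3}.$$
Together with the anchors of Step 4, they contribute at least $\tau(n+1)\lambda_1$. Equality holds when $\pi_\bot=0$ and $\pi_\top=(n+1)\lambda_1$.

It remains to use the terms $|s-x_i\delta|$. On path $e$, the rises multiplied by their digits $x_i$ sum to $\gamma_e\cdot z(x)$. If $v'$ is the far end of the path, these terms therefore sum to at least
$$|\pi_{v'}-\pi_{v(e)}-\gamma_e\cdot z(x)|.$$
An anchor is 1-Lipschitz in its argument. So this quantity plus the moved anchor $e$ is at least the original anchor $e$, evaluated at $\lambda-z(x)$ and $\pi_{v(e)}$.

We have shown that, for all $\lambda$ and $\pi$,
$$H_{N'}(\lambda,\pi)\ge H_N(\lambda-z(x),\pi|_N)+\ell_x(\lambda),\tag{7}$$
where
$$\ell_x(\lambda)=\tau(n+1)\lambda_1+\sum_{\text{segments}}\sigma\big(w^+(\lambda)-w^-(\lambda)\big)+\text{const}.$$
In particular, $F_{N'}$ is finite. The assertions about $R$ follow because $G_i$ does not depend on $R$.

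*Equality.* Let $\lambda=z(x)+\mu$ with $\|\mu\|_\infty\le R$. By Lemma 1, choose minimizing heights for $N$ at $\mu$ with $|\pi_v|\le2PR$. Extend them by giving each segment the length $x_i\delta$ and each arm the length $tD_i$. Set $\pi_\bot=0$ and $\pi_\top=(n+1)\lambda_1$. To obtain equality in (7), we need only check (4) and (6).

Let $u$ be an end of a segment of level $i$ on path $e$. By the order of the levels in Step 2,
$$\pi_u=\pi_{v(e)}+eU+\sum_{j\le i}x_j\theta_j,\qquad \theta_j\in\{0,\;eX_j,\;\gamma_e\cdot z_j\}.$$
Here $|\theta_j|\le PX_j$ and $\sum_{j\le i}X_j\le2X_i$. Also $|\lambda_1-U|\le2X_i+R$. Consequently,
$$|\pi_u-eU|\le3PX_i,\qquad |e\lambda_1-eU|\le3PX_i.\tag{8}$$
The second inequality also holds for $e=0$ and $e=n+1$.

Write $x=2^{i+1}t+\rho$. Since $\pi_{r^\pm}=\pi_{u^\pm}\pm tD_i$, we get
$$w^\pm-\pi_{r^\pm}=(e\lambda_1-\pi_{u^\pm})\pm G_i\big[4R(\rho-2^i)+2R+\mu_2\big].$$
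The bracket is at least $R$ if $x_i=1$, and at most $-R$ if $x_i=0$. By (8), the first term has absolute value at most $6PX_i<G_iR$. Thus the signs required in (6) hold.

Finally, $tD_i\le25\cdot2^LPX_i$. Hence both ends of an arm on path $e$ have heights within $28\cdot2^LPX_i$ of $eU$. The same holds for $\bot$ and $\top$, with $e=0$ and $e=n+1$. The length of every connector therefore differs from $U$ by at most
$$56\cdot2^LPX_i<X_{i+1}/2.$$
So (4) is also an equality. ∎

Next we add one more node, so that all the copies lie in the same position relative to a paraboloid. Write $\lambda=(\bar\lambda,\xi)$ with $\bar\lambda\in\mathbb R^2$, and let $\bar z(x)$ consist of the first two coordinates of $z(x)$. Define
$$\Phi_N(\xi)=\max_{\bar\lambda}\{F_N(\bar\lambda,\xi)-|\bar\lambda|^2\}.$$

**Construction 2**

The input consists of $N$, $L$ and the vectors $\eta_i$. We assume that $d=2$ or that the $\eta_i$ are distinct unit vectors.

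*Step 1.* Let $Z$ be the sum of $\|\gamma\|_1$ over the anchors of $N'$, plus $\max_x\|\nabla\ell_x\|_1$. By Lemma 3, this number can be computed before $R$ is chosen.

*Step 2.* Apply Construction 1 with $R=\max(Z,\beta(N),2)$.

*Step 3.* Use (1) to add a node that contributes
$$\max_x\{2\bar z(x)\cdot\bar\lambda-|\bar z(x)|^2-\ell_x(\bar\lambda)\}.$$
Call the resulting network $N''$.

**Lemma 4.** *For $\xi\in\{0,1\}^{d-2}$,*
$$\Phi_{N''}(\xi)=\max_x\Phi_N\Big(\xi+\sum_i x_i\eta_i\Big).$$
*If $d=2$, then $F_{N''}(\lambda)-|\lambda|^2$ has $2^L$ times as many maximizers as $F_N(\lambda)-|\lambda|^2$.*

**Proof.** By Step 3,
$$F_{N''}(\bar\lambda,\xi)-|\bar\lambda|^2=\max_x\big\{F_{N'}(\bar\lambda,\xi)-\ell_x(\bar\lambda)-|\bar\lambda-\bar z(x)|^2\big\}.$$
Fix $x$ and put $\mu=\bar\lambda-\bar z(x)$. For $|\mu|\le R$, Lemma 3 shows that the expression in braces equals
$$F_N\Big(\mu,\;\xi+\sum_i x_i\eta_i\Big)-|\mu|^2.$$
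Both $F_N$ and $F_{N'}-\ell_x$ are $Z$-Lipschitz. By (2), both expressions have all their maximizers in the disc $|\mu|\le R$. This proves the formula.

If $d=2$, every $x$ gives the same maximum. The maximizers for $N''$ are then the translates by $\bar z(x)$ of those for $N$. These translates are distinct, because the second coordinates of the $\bar z(x)$ are at least $4R$ apart. ∎

We shall apply Construction 2 for $K=\lfloor L/\log_2L\rfloor$ rounds, with the same $L\ge2$ in each round. The initial network will have encoding length polynomial in $L$. The cost is as follows.

- One round turns $n$ anchors into $(4L+1)n+17\cdot2^L$ anchors. Since $(4L+1)^K=2^{O(L)}$, there are $2^{O(L)}$ anchors throughout.
- One round adds $O(nL2^L)$ nodes and terms, and the old ones are not duplicated. Hence the size remains $2^{O(L)}$.
- Suppose all numbers have at most $b\ge L$ bits before a round. Then $P$ and $Q$ have $O(b)$ bits, while $G_i$, $Z$, $R$ and all other new numbers have $O(Lb)$ bits. After $K$ rounds, the numbers have $L^{O(K)}=2^{O(L)}$ bits.

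The proof of Lemma 3 gives each $\ell_x$ explicitly. Thus all $K$ rounds, followed by Lemma 2, take time $2^{O(L)}$.

For any instance, put $y(T)=(A(T),B(T))$. Completing the square gives
$$\omega(T)+\lambda\cdot y(T)-|\lambda|^2=\tfrac14\big(4\omega(T)+|y(T)|^2\big)-\big|\lambda-\tfrac12y(T)\big|^2.\tag{9}$$
We can now prove the main theorem.

**Theorem 3.** *There is a constant $c>0$ with the following property. For every sufficiently large $q$, there is an assignment instance with $q$ jobs and integer data of $q^{O(1)}$ bits for which $f$ has at least*
$$q^{\,c\log q/\log\log q}$$
*pieces. Moreover, the bases maximizing $\omega(T)+A(T)^2+B(T)^2$ give at least that many distinct points $(A(T),B(T))$.*

**Proof.** Take $d=2$ and start with one node carrying the anchor $|\pi|$. Then $F_N=0$, and $F_N(\lambda)-|\lambda|^2$ has one maximizer. Apply $K$ rounds of Construction 2 and then Lemma 2. We obtain an assignment instance with $2^{O(L)}$ jobs for which $f(\lambda)-|\lambda|^2$ has $2^{KL}$ maximizers.

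Let $\lambda$ be one of them. By (9), every base attaining $f(\lambda)$ has $y(T)=2\lambda$ and maximizes $4\omega(T)+|y(T)|^2$. All these bases give the same affine function, which is therefore a piece of $f$. Different maximizers give different gradients, so there are at least $2^{KL}$ pieces.

Multiply all edge values by four. This replaces $f(\lambda)$ by $4f(\lambda/4)$ and preserves the number of pieces. Finally, take $L$ to be a sufficiently small constant times $\log q$, rounded down, and add isolated jobs to reach $q$. Then $KL=\Omega(\log^2q/\log\log q)$. ∎

Thus no list of polynomial size can serve all convex objectives. The next corollary gives an unconditional bound for adaptive algorithms as well.

**Corollary 1.** *Suppose that the convex function $g$ is given by an evaluation oracle. A deterministic algorithm maximizing $\omega(T)+g(A(T),B(T))$ on assignment instances needs $q^{\Omega(\log q/\log\log q)}$ evaluations in the worst case.*

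**Proof.** Use the instance of Theorem 3, and let $Y\subseteq\mathbb Z^2$ be its set of optimal points for $g(u)=|u|^2$. For $y\in Y$, define
$$g_y(u)=\max\{|u|^2,\;|u|^2-|u-y|^2+1/8\}.$$
The second expression is affine, so $g_y$ is convex. It differs from $g$ only at distance less than $1/2$ from $y$, and its only optimal point is $y$.

If the algorithm makes fewer than $|Y|-1$ evaluations of $g$, it misses two of these disjoint discs. It then returns the same base for two objectives that have no common optimum. ∎

The copies can also encode truth assignments. This gives hardness for an explicit objective.

**Theorem 4.** *Assume ETH. No algorithm maximizes $\omega(T)+A(T)^2+B(T)^2$ on assignment instances with integer data in time $S^{o(\log S/\log\log S)}$, where $S$ is the binary input length.*

**Proof.** Consider a 3-SAT formula with $m$ variables and no repeated clauses. Choose the least $L\ge2$ with $KL\ge m$. After adding unused variables, which increases $m$ by at most a constant factor, we have $m=KL=\Theta(L^2/\log L)$.

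Take $d=2+m$, with one coordinate $\xi_i$ for each variable. Represent its two literals by $\xi_i$ and $1-\xi_i$. For each clause, use (1) to create a node contributing the maximum of its literals. For the resulting network $N_0$ and Boolean $\xi$, the value $\Phi_{N_0}(\xi)$ is the number of satisfied clauses.

Divide the variables into $K$ blocks of size $L$. In round $k$ of Construction 2, let the $\eta_i$ be the unit vectors of block $k$. Applying Lemma 4 from the last round to the first gives
$$\Phi_{N_K}(0)=\max_{\xi\in\{0,1\}^m}\Phi_{N_0}(\xi).$$

Set $\xi=0$ in $N_K$. Only two parameters remain, so Lemma 2 applies. Multiply the resulting edge values by four. By (9), the maximum of $\omega+A^2+B^2$ is now four times the largest number of simultaneously satisfiable clauses.

The reduction takes time $2^{O(L)}$, and $S\le2^{O(L)}$. An algorithm with the stated running time would therefore decide satisfiability in time $2^{o(L^2/\log L)}=2^{o(m)}$. ∎

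## 4. Related problems

We return to the cost-reliability ratio. Give every worker-job edge a positive rational probability $r_{ij}$. The reliability $r$ of an assignment is the product of the probabilities of its edges. If every job has one positive cost, minimizing the ratio of total cost to reliability involves only $O(q^2)$ candidates, by Theorem 2. A second cost changes this.

**Corollary 2.** *Give every job two positive integer costs, and let $C_1,C_2$ be their totals over an assignment. Under ETH, the ratio $C_1C_2/r$ cannot be minimized in time $S^{o(\log S/\log\log S)}$.*

**Proof.** Take an instance of Theorem 4 with $p$ workers. Set
$$Z=p+\sum_j(|a_j|+|b_j|)+\sum|c_{ij}|,\qquad M=20pZ^3.$$
Give job $j$ the costs $a_j+M/p$ and $b_j+M/p$. Then $C_1=M+A$ and $C_2=M+B$. In polynomial time, compute rationals $r_{ij}\in(0,1)$ with
$$\Big|\ln r_{ij}+1-\frac{a_j+b_j}{M}-\frac{c_{ij}}{2M^2}\Big|\le M^{-3}.$$

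We have $|\ln(1+s)-s+s^2/2|\le|s|^3$ for $|s|\le1/2$. Hence an assignment of original value $W$ satisfies
$$\ln\frac{C_1C_2}{r}=2\ln M+p-\frac{W+A^2+B^2}{2M^2}+\varepsilon,\qquad |\varepsilon|\le\frac{2Z^3+p}{M^3}<\frac1{4M^2}.$$
Since $W+A^2+B^2$ is an integer, every assignment minimizing the ratio maximizes it. Theorem 4 applies. ∎

Theorem 3 also has a consequence for demand. An *assignment valuation* gives a set of jobs the largest value of a matching of workers into that set. Such valuations are gross substitutes [12].

**Corollary 3.** *There are an assignment valuation on $q$ items and a two-dimensional affine space of prices containing $q^{\Omega(\log q/\log\log q)}$ positive price vectors, no two of which have a demanded bundle in common.*

**Proof.** Use the instance of Theorem 3. For each piece, choose a point $\lambda$ in an open set on which it equals $f$. Add $2M$ to each edge value, and give job $j$ the price $M-\lambda_1a_j-\lambda_2b_j$.

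For sufficiently large $M$, these prices are positive at all chosen points. Moreover, every demanded bundle is then matched in full and uses all the workers. The demanded bundles are therefore exactly the bases attaining $f(\lambda)$, and different pieces give different bases. ∎

These results give lower bounds only. We have not determined the exact growth rate of the number of candidates, and we do not claim NP-hardness. The examples necessarily use large numbers, since polynomially bounded integers $a_j,b_j$ allow only polynomially many points $(A(T),B(T))$.

## References

[1] E. Baldwin, P. Dütting, M. Feldman and M. Schlesinger, Combinatorial contracts through demand types, arXiv:2604.15125 (2026).

[2] P.J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[3] R. Chandrasekaran, Y.P. Aneja and K.P.K. Nair, Minimal cost-reliability ratio spanning tree, *Ann. Discrete Math.* 11 (1981) 53–60.

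[4] R. Chandrasekaran and A. Tamir, Polynomial testing of the query "Is $a^b\ge c^d$?" with application to finding a minimal cost reliability ratio spanning tree, *Discrete Appl. Math.* 9 (1984) 117–123.

[5] Y.-C. Chang and L.-H. Hsu, On minimal cost-reliability ratio spanning trees and related problems, *Oper. Res. Lett.* 19 (1996) 65–69.

[6] A.W.M. Dress and W. Wenzel, Valuated matroids, *Adv. Math.* 93 (1992) 214–250.

[7] P. Dütting, T. Ezra, M. Feldman and T. Kesselheim, Combinatorial contracts, *Proc. 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[8] S. Han, L. Li and Y. Li, A geometric perspective on polynomially solvable convex maximization, arXiv:2604.27427 (2026).

[9] R. Hassin and A. Tamir, Maximizing classes of two-parameter objectives over matroids, *Math. Oper. Res.* 14 (1989) 362–375.

[10] J.D. Horton, Sets with no empty convex 7-gons, *Canad. Math. Bull.* 26 (1983) 482–484.

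[11] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2001) 367–375.

[12] B. Lehmann, D. Lehmann and N. Nisan, Combinatorial auctions with decreasing marginal utilities, *Games Econom. Behav.* 55 (2006) 270–296.

[13] G.J. Minty, Monotone networks, *Proc. Roy. Soc. London Ser. A* 257 (1960) 194–212.

[14] K. Mulmuley and P. Shah, A lower bound for the shortest path problem, *J. Comput. System Sci.* 63 (2001) 253–267.

[15] K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, Berlin, 2000.

[16] S. Onn, Convex matroid optimization, *SIAM J. Discrete Math.* 17 (2003) 249–253.

[17] S. Onn and U.G. Rothblum, Convex combinatorial optimization, *Discrete Comput. Geom.* 32 (2004) 549–566.
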